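\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thmm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{assm}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{remm}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\title{Cyber-Attack Detection in Linear Parabolic PDEs: A Short Proof of
Corrected Stability and Robustness Bounds, and a Counterexample to
Attack Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer that monitors a diffusion process from one boundary sensor should
be stable, tolerate uncertainty and react to attacks. The main theorem of Roy
and Dey (arXiv:2107.14159) asserts four estimates of this kind under two
$6\times6$ Linear Matrix Inequalities (LMIs). That theorem is false as printed,
so it cannot be proved in full. We derive its three stability and robustness
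estimates from one inequality with a two-step proof. This requires three
corrections: missing squares in one constant, and two sign conditions on the
parameters. Examples show that none of them can be omitted. The fourth
estimate, attack sensitivity, fails for every tuning of the observer. We recover
it for attacks of bounded mean-square bandwidth, provided that an explicit
transfer function has no zero in the band. We also give a short proof of the
same paper's existence and uniqueness theorem for stealthy attacks, under weaker
smoothness assumptions.
\end{abstract}

\section{INTRODUCTION}

Model-based attack detectors compare a measurement with its prediction and raise
an alarm when the difference, called the residual, is large. For
finite-dimensional plants, the attacks that escape all such detectors were
characterized in \cite{PDB}. Worst-case sensitivity is measured by the
$\cH_-$ index \cite{LWY}. It is well known that this index is useful for
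strictly proper systems only after a restriction or weighting in frequency.

For parabolic Partial Differential Equations (PDEs), backstepping observers were
introduced in \cite{SK}, and observer-based robust fault detection was studied
in \cite{DPM}. Roy and Dey \cite{RD} treated actuator attacks with a single
boundary measurement. Their main result, Theorem~4, asserts exponential
stability (P1), input-to-state stability (P2), robustness (P3) and attack
sensitivity (P4) of the residual. Their argument bounds a backstepping kernel
and its derivative, differentiates a three-term Lyapunov functional, and
estimates the resulting cross terms afresh for each of (P2)--(P4). We know of no
shorter treatment. Our comments concern the preprint \cite{RD}; we have not
compared its statements with those of the later article \cite{RD2}.

This paper shows that \emph{one scalar inequality yields (P1)--(P3), once they
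are corrected, whereas (P4) is false}. In detail:
\begin{enumerate}[label={\roman*)}]
\item We prove (P1)--(P3) under the corrections (C1)--(C3) of Section~4.1, all
of which the argument in \cite{RD} uses tacitly. No lemma of \cite{RD} is
needed, and the resulting gains are smaller.
\item We disprove (P4). We then prove it on a class of bandwidth-limited attacks
when the attack-to-residual transfer function has no zero in the band.
\item We reprove the stealthy-attack theorem \cite[Theorem~2]{RD} at full
strength.
\end{enumerate}

The ingredients are classical. Testing a heat equation with the second spatial
derivative is a standard energy method; see \cite[Section~1.6.4]{Mir} for $H^1$
energies in input-to-state stability. Our energy is, up to a factor, the
functional of \cite{RD} with its $L^2$ term deleted. The expression of the
kernel as a derivative of $J_0$ belongs to the theory of transmutation operators
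\cite{KT,KS}. The simplification comes from combining these two facts, so that
the transformed forcing is never differentiated.

Section~2 fixes the model and Section~3 treats stealthy attacks. Section~4
contains the main proof and the analysis of sensitivity. Section~5 gives
examples and Section~6 concludes.

\medskip\noindent\textbf{Notation:} $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$
refer to $L^2(0,1)$, $H^j=H^j(0,1)$, and
$\|v\|_\cH^2=|v(1)|^2+\|v\|^2+\|v_x\|^2$. For time signals, $\|\cdot\|_p$ is the
$L^p(0,\infty)$ norm and $(b*\delta)(t)=\int_0^tb(t-\tau)\delta(\tau)\,d\tau$.
The symbols $J_n$ and $I_n$ denote Bessel and modified Bessel functions.

\section{PROBLEM SETUP}

Following \cite{RD}, the plant on $0\le x\le1$, $t\ge0$ is
\begin{equation}\label{plant}
\begin{gathered}
u_t=u_{xx}+\alpha u+D(x)q(t)+D_a(x)\delta(t)+\eta(x,t),\\
u_x(0,t)=u_x(1,t)=0,\qquad u(\cdot,0)=\phi,\qquad y(t)=u(1,t).
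\end{gathered}
\end{equation}
Here $\alpha\le0$, $q$ is the known input, $\delta$ is the attack and $\eta$ is
the uncertainty. A detector knows the nominal model and sees $q$ and $y$, but
does not know $\phi$.

\section{FUNDAMENTAL LIMITATION: STEALTHY ATTACKS}

\begin{deff}[Stealthy attack \cite{PDB,RD}]
Let $\eta=0$. A nonzero attack is stealthy if, from some initial state, it
produces an output that also occurs without attack from some initial state.
\end{deff}

By linearity, the question is whether $y\equiv0$ can hold when $q=\eta=0$. At
$t=0$ this requires $\phi(1)=0$.

\begin{assm}\label{as1}
$D_a\in H^1$ with $D_a(1)\ne0$, and $\phi\in H^2$ with
$\phi'(0)=\phi'(1)=\phi(1)=0$.
\end{assm}

In \cite{RD} both functions are of class $C^2$.

\begin{thmm}[Existence and uniqueness of stealthy attacks]\label{stealth}
Let Assumption~\ref{as1} hold, $q=\eta=0$ and $0<T<\infty$. Then exactly one
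$\delta\in L^2(0,T)$ gives $y\equiv0$ on $[0,T]$.
\end{thmm}

\begin{proof}
Write $\phi=\sum_{n\ge0}\phi_n\cos n\pi x$, $D_a=\sum_{n\ge0}d_n\cos n\pi x$ and
$\ell_n=\alpha-n^2\pi^2\le0$. Integration by parts and Bessel's inequality give
$\sum n^2d_n^2<\infty$ and $\sum n^4\phi_n^2<\infty$. Solving \eqref{plant} mode
by mode gives a uniformly convergent series, and
\begin{equation}\label{output}
y=a+b*\delta,\qquad a(t)=\sum(-1)^n\phi_ne^{\ell_nt},\qquad
b(t)=\sum(-1)^nd_ne^{\ell_nt}.
\end{equation}
By the triangle and Cauchy--Schwarz inequalities, the differentiated series
satisfy
\[
\|a'\|_2\le\sum|\ell_n|^{1/2}|\phi_n|<\infty,\qquad
\|b'\|_1\le\sum|d_n|<\infty .
\]
Thus $y$ is absolutely continuous. Since $y(0)=\phi(1)=0$ and $b(0)=D_a(1)$, it
vanishes identically if and only if
\[
\delta=-(a'+b'*\delta)/D_a(1).
\]
By dominated convergence, $\|e^{-\sigma t}b'\|_1<|D_a(1)|$ for large $\sigma$.
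Young's convolution inequality then makes the right side a contraction of
$L^2(0,T)$ in the equivalent norm $\|e^{-\sigma t}\delta\|_{L^2(0,T)}$. It has
exactly one fixed point.
\end{proof}

\begin{remm}
The reduction to a Volterra equation is the one in \cite{RD}, and the weighted
norm is Bielecki's device \cite{Bie}. Using only $b'\in L^1$ removes the
pointwise kernel bounds and the iterated-kernel estimates.
\end{remm}

\section{ANALYSIS OF THE ATTACK DETECTION ALGORITHM}

\subsection{Residual Dynamics and Design Requirements}

Fix $c>0$ and put $k=c+\alpha$. Define
\[
(\cT v)(x)=v(x)+\int_x^1Q(x,y)v(y)\,dy,\qquad
Q(x,y)=-ky\,\frac{J_1\big(\sqrt{k(y^2-x^2)}\big)}{\sqrt{k(y^2-x^2)}} .
\]
The detector of \cite{RD} is a backstepping observer with state $\hat u$ and
residual $r(t)=u(1,t)-\hat u(1,t)$. Its gains are chosen so that
$\psi=\cT(u-\hat u)$ obeys the target system
\begin{equation}\label{target}
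\begin{gathered}
\psi_t=\psi_{xx}-c\psi+\cT g,\qquad g=D_a\delta+\eta,\\
\psi_x(0,t)=0,\qquad\psi_x(1,t)=-c\psi(1,t),\qquad r(t)=\psi(1,t).
\end{gathered}
\end{equation}
Theorem~4 of \cite{RD} is stated for \eqref{target}, which is also our starting
point.

Throughout, $\psi_0=\psi(\cdot,0)$ and $D_a$ lie in $H^1$,
$\delta\in L^2_{\rm loc}[0,\infty)$ and
$\eta\in L^2_{\rm loc}([0,\infty);H^1)$. With the above boundary conditions,
$-\partial_x^2$ is self-adjoint and has the quadratic form
$c|v(1)|^2+\|v_x\|^2$ on $H^1$. We use the standard solution theory for such
operators \cite[Chapter~III]{Bre}: \eqref{target} has a unique solution that is
continuous in $H^1$ and has $\psi_t,\psi_{xx}\in L^2_{\rm loc}([0,\infty);L^2)$.
Its energy is locally absolutely continuous, and for almost every $t$,
\begin{equation}\label{energy}
E:=c\,r^2+\|\psi_x\|^2=-\langle\psi_{xx},\psi\rangle,\qquad
\dot E=-2\langle\psi_{xx},\psi_t\rangle .
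\end{equation}
Both identities are integrations by parts.

\begin{assm}\label{as2}
$\|\psi_0\|\le\overline\psi_0$, $\|\psi_0'\|\le\overline\psi_{x0}$ and
$0<\underline\psi_{10}\le|\psi_0(1)|\le\overline\psi_{10}$.
\end{assm}

Let $0<\lambda<c$, $\beta_1,\beta_2>0$ and
$(m_1,m_2,m_3)=(c,\,1+k/2,\,1+k/16)$. Put
\begin{equation}\label{const}
K_1=1+\frac{\overline\psi_0^2+\overline\psi_{x0}^2}{c\,\underline\psi_{10}^2},
\qquad K_5=\frac{\max_im_i^2}{2\lambda c(c-\lambda)},\qquad
\epsilon=\frac c2\overline\psi_{10}^2+\overline\psi_0^2+\overline\psi_{x0}^2 .
\end{equation}
(The statement in \cite{RD} has an undefined $\gamma$ in $K_5$; its proof shows
that $\gamma=\lambda$.) The four design requirements are
\begin{align}
|r(t)|^2&\le K_1e^{-2ct}|r(0)|^2\qquad\text{if }\delta=0,\ \eta=0,\tag{P1}\\
|r(t)|^2&\le K_1e^{-2(c-\lambda)t}|r(0)|^2
 +K_5\sup_{\tau\ge0}\big(\|D_a\|_\cH^2|\delta(\tau)|^2
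 +\|\eta(\cdot,\tau)\|_\cH^2\big),\tag{P2}\\
\|r\|_2^2&\le\beta_1^2\int_0^\infty\|\eta(\cdot,\tau)\|_\cH^2\,d\tau+\epsilon
 \qquad\text{if }\delta=0,\tag{P3}\\
\|r\|_2^2&\ge\beta_2^2\|D_a\|_\cH^2\|\delta\|_2^2-\epsilon
 \qquad\text{if }\eta=0.\tag{P4}
\end{align}
They are asserted in \cite{RD} under two LMIs. After a permutation of
coordinates, these read $\mathbb A_i\le0$ and $\mathbb B_i\ge0$ for $i=1,2,3$,
where
\[
\mathbb A_i=\begin{pmatrix}
e_i-p_i+\frac{m_i\alpha_i\lambda_i}2&\frac{m_i(1-\alpha_i)}2\\[2pt]
\frac{m_i(1-\alpha_i)}2&\frac{m_i\alpha_i}{2\lambda_i}-\beta_1^2
\end{pmatrix},\qquad
\mathbb B_i=\begin{pmatrix}
e_i+p_i-\frac{m_i\alpha_j\lambda_j}2&-\frac{m_i(1-\alpha_j)}2\\[2pt]
-\frac{m_i(1-\alpha_j)}2&-\frac{m_i\alpha_j}{2\lambda_j}-\beta_2^2
\end{pmatrix}.
\]
Here $j=i+3$, $(e_i)=(1,0,0)$ and $(p_i)=(c^2,c,c)$. The numbers
$\alpha_1,\dots,\alpha_6\in\mathbb R$ and $\lambda_1,\dots,\lambda_6>0$ are
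tuning parameters.

We make three corrections. Section~5 shows that omitting any one of them leaves
a false statement.
\begin{enumerate}[label={(C\arabic*)}]
\item The initial bounds in $K_1$ are squared, as in \eqref{const}. They are
printed without squares in \cite{RD}, although they bound a quadratic
functional.
\item For the constants in (P2) and (P3), $k\ge0$. This is implicit in the bound
$|Q|\le k/2$ of \cite[Lemma~5]{RD}.
\item For (P3), $\alpha_1\ge0$. This is implicit where \cite{RD} multiplies
Young's inequality by $\alpha_1$.
\end{enumerate}

\subsection{Main Result: Stability and Robustness}

Put $\rho=|r(0)|^2+\|\psi_0'\|^2/c$. Let $\kappa=1$ if $k\ge0$, and
$\kappa=I_0(\sqrt{-k})$ if $k<0$.

\begin{Lemm}[Residual estimate]\label{key}
Every solution of \eqref{target} satisfies
\begin{equation}\label{master}
|r(t)|^2\le\rho\,e^{-2ct}
+\frac{\kappa^2}{c}\int_0^te^{-2c(t-\tau)}\|g(\cdot,\tau)\|_\cH^2\,d\tau .
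\end{equation}
\end{Lemm}

\begin{proof}
\emph{Step 1.} Let $R(x,y)=J_0\big(\sqrt{k(y^2-x^2)}\big)$ for
$0\le x\le y\le1$. Then $R(x,x)=1$ and $|R|\le\kappa$, and $Q=R_y$ because
$J_0'=-J_1$. For $v\in H^1$, integration by parts gives
\[
(\cT v)(x)=R(x,1)v(1)-\int_x^1R(x,y)v'(y)\,dy .
\]
Hence $\|\cT v\|^2\le\kappa^2(|v(1)|+\|v'\|)^2\le2\kappa^2\|v\|_\cH^2$.

\emph{Step 2.} Insert \eqref{target} into \eqref{energy} and complete the
square:
\[
\dot E+2cE=-2\|\psi_{xx}\|^2-2\langle\psi_{xx},\cT g\rangle
\le\tfrac12\|\cT g\|^2\le\kappa^2\|g\|_\cH^2 .
\]
Multiply by $e^{2ct}$, integrate, and use $c\,r^2\le E$ and $E(0)=c\rho$.
\end{proof}

\begin{thmm}[Stability and robustness]\label{main}
Consider \eqref{target} under Assumption~\ref{as2}, with $0<\lambda<c$ and the
constants \eqref{const}.
\begin{enumerate}[label={(\alph*)}]
\item (P1) holds.
\item If $k\ge0$, then (P2) holds.
\item If $k\ge0$, $\alpha_1\ge0$ and $\mathbb A_1\le0$, then (P3) holds.
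\end{enumerate}
Moreover, for every $k$ and without any LMI, (P2) holds with $\kappa^2/c^2$ in
place of $K_5$, and (P3) holds with $\kappa^2/(2c^2)$ and $\rho/(2c)$ in place
of $\beta_1^2$ and $\epsilon$.
\end{thmm}

\begin{proof}
\emph{Statement (P1).} Take $g=0$ in \eqref{master}. Assumption~\ref{as2} gives
$\rho\le K_1|r(0)|^2$.

\emph{Statement (P2).} We have
$\|g\|_\cH^2\le2(\|D_a\|_\cH^2|\delta|^2+\|\eta\|_\cH^2)$ and
$\int_0^te^{-2c(t-\tau)}d\tau\le1/(2c)$. So \eqref{master} gives (P2) with gain
$\kappa^2/c^2$. If $k\ge0$, then $\kappa=1$ and $\max_im_i^2\ge m_1m_2\ge c$.
Since $\lambda(c-\lambda)\le c^2/4$, we get $K_5\ge2/c^2$, which exceeds this
gain.

\emph{Statement (P3).} Integrating \eqref{master} over $t\ge0$ with $g=\eta$
gives
\[
\|r\|_2^2\le\frac{\rho}{2c}
+\frac{\kappa^2}{2c^2}\int_0^\infty\|\eta(\cdot,\tau)\|_\cH^2\,d\tau .
\]
Under the hypotheses of (c), the upper left entry of $\mathbb A_1$ forces
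$c\ge1$, so $\rho/(2c)\le\epsilon$. Testing $\mathbb A_1$ on the vector $(1,c)$
gives
\[
0\ge1-c^2\beta_1^2+\frac{c\alpha_1}{2\lambda_1}(\lambda_1-c)^2 ,
\]
so $\beta_1^2\ge1/c^2>\kappa^2/(2c^2)$.
\end{proof}

\begin{remm}
The LMI serves only to compare our constants with those of \cite{RD}. No bound
on $(\cT v)'$ is used. This matters, because the bound
$\|(\cT v)'\|\le m_3\|v'\|$ of \cite[Lemma~6]{RD} fails when $k\ne0$: for
$v\equiv1$, Step~1 shows that $\cT v=R(\cdot,1)$ is not constant.
\end{remm}

\subsection{Attack Sensitivity}

Let $r_0$ and $h$ be the residuals of the unforced system \eqref{target} with
initial states $\psi_0$ and $\cT D_a\in H^1$, respectively. Both are
$O(e^{-ct})$ by Lemma~\ref{key}. For $\eta=0$, Duhamel's formula reads
\begin{equation}\label{duhamel}
r=r_0+h*\delta .
\end{equation}

\begin{thmm}[Failure of (P4)]\label{false}
For every $c>0$, $\psi_0\in H^1$, nonzero $D_a\in H^1$, $\beta_2>0$ and
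$\epsilon\ge0$, some rectangular pulse $\delta$ violates (P4).
\end{thmm}

\begin{proof}
Let $\delta_n=n\mathbf 1_{[1,1+1/n]}$. Since $\|\delta_n\|_1=1$, \eqref{duhamel}
gives $\|r\|_2\le\|r_0\|_2+\|h\|_2$ for all $n$. But
$\|\delta_n\|_2^2=n\to\infty$.
\end{proof}

\begin{remm}
Excluding stealthy attacks does not rescue (P4). If $\delta_n$ were stealthy,
then $a+b*\delta_n\equiv0$ in \eqref{output} for some $\phi$. The function $a$
is analytic for $t>0$ and would vanish on $(0,1)$, so $b*\delta_n\equiv0$.
Taking Laplace transforms gives $b\equiv0$, and hence $D_a=0$. One can also
locate an error in the argument of \cite{RD}: $\mathbb B_1\ge0$ forces
$\alpha_4<0$, which reverses the Young inequality used there.
\end{remm}

This is the usual obstruction for strictly proper systems. As in \cite{LWY}, we
respond by restricting the frequencies. For $\omega>0$ let
\[
\mathcal S_\omega=\{\delta\in H^1(0,\infty):\ \delta(0)=0,\
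\|\delta'\|_2\le\omega\|\delta\|_2\}.
\]

\begin{Lemm}[Transfer function]\label{transfer}
Let $\operatorname{Re}s\ge0$, $\mu^2=s+c$ and $\nu^2=s-\alpha$. Then
$\Delta(s):=\mu\sinh\mu+c\cosh\mu\ne0$, and
\[
G(s):=\int_0^\infty e^{-st}h(t)\,dt
=\frac1{\Delta(s)}\int_0^1\cosh(\nu x)D_a(x)\,dx .
\]
\end{Lemm}

\begin{proof}
For an unforced solution, $z(t)=\int_0^1\cosh(\mu x)\psi(x,t)\,dx$ satisfies
$\dot z=sz-\Delta(s)r$, by two integrations by parts. Also $z\to0$, because
$E\to0$. Integrating $(e^{-st}z)'$ gives
\begin{equation}\label{laplace}
\Delta(s)\int_0^\infty e^{-st}r_0(t)\,dt=\int_0^1\cosh(\mu x)\psi_0(x)\,dx .
\end{equation}
As $\psi_0$ is arbitrary, $\Delta(s)\ne0$. Next, the beta integral gives
\[
\int_0^y\frac{(y^2-x^2)^m}{4^m(m!)^2}\frac{x^{2n}}{(2n)!}\,dx
=\binom{m+n}m\frac{y^{2m+2n+1}}{(2m+2n+1)!}.
\]
Multiply by $(-k)^m\mu^{2n}$ and sum over $m,n\ge0$. Since $\mu^2-k=\nu^2$, this
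yields the classical Sonine formula
$\int_0^yR(x,y)\cosh(\mu x)\,dx=\sinh(\nu y)/\nu$, read as $y$ when $\nu=0$.
Its derivative in $y$ is
\[
\cosh(\mu y)+\int_0^yQ(x,y)\cosh(\mu x)\,dx=\cosh(\nu y).
\]
Now take $\psi_0=\cT D_a$ in \eqref{laplace} and apply Fubini's theorem.
\end{proof}

\begin{thmm}[Sensitivity at bounded bandwidth]\label{band}
Let $\eta=0$ and $0<\omega<\Omega$. Every $\delta\in\mathcal S_\omega$ satisfies
\begin{equation}\label{lower}
\|r\|_2^2\ge\frac12\Big(1-\frac{\omega^2}{\Omega^2}\Big)
\min_{|\xi|\le\Omega}|G(i\xi)|^2\,\|\delta\|_2^2-\frac\rho{2c}.
\end{equation}
Suppose also that Assumption~\ref{as2} holds, $c\ge1$ and $D_a\ne0$. If
$G(i\xi)\ne0$ for all $|\xi|\le\omega$, then (P4) holds on $\mathcal S_\omega$
for some $\beta_2>0$. If $G(i\xi_0)=0$ for some $|\xi_0|<\omega$, then it holds
there for no $\beta_2>0$.
\end{thmm}

\begin{proof}
Extend $\delta$ by zero to $t<0$, and let $\hat\delta$ be its Fourier transform.
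Then $\int\xi^2|\hat\delta|^2\le\omega^2\int|\hat\delta|^2$. So at least the
fraction $1-\omega^2/\Omega^2$ of $\int|\hat\delta|^2$ lies in $|\xi|\le\Omega$.
Now \eqref{lower} follows from Plancherel's theorem and the bounds
$\|r\|_2^2\ge\frac12\|h*\delta\|_2^2-\|r_0\|_2^2$ and
$\|r_0\|_2^2\le\rho/(2c)$. If $G$ has no zero in the closed band, continuity
makes the minimum positive for some $\Omega>\omega$. Also
$\rho/(2c)\le\epsilon$ for $c\ge1$, so (P4) follows.

For the last claim, take a nonzero real $\chi\in C_c^\infty(0,\infty)$ and
$\delta_n(t)=\chi(t/n)\cos\xi_0t$. Then $\|\delta_n\|_2\to\infty$ and
$\|\delta_n'\|_2/\|\delta_n\|_2\to|\xi_0|$, so $\delta_n\in\mathcal S_\omega$
for large $n$. Since $G(i\xi_0)=0$,
\[
(h*\delta_n)(t)=\operatorname{Re}\int_0^\infty h(\tau)e^{i\xi_0(t-\tau)}
\Big[\chi\Big(\frac{t-\tau}n\Big)-\chi\Big(\frac tn\Big)\Big]d\tau .
\]
By Minkowski's inequality, its $L^2$ norm is at most
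$n^{-1/2}\|\chi'\|_2\int_0^\infty\tau|h(\tau)|\,d\tau$. Thus $\|r\|_2$ stays
bounded, and (P4) fails.
\end{proof}

\section{CASE STUDIES}

The following cases are exact calculations. Cases~1--4 use $c=2$ and
$\lambda=\beta_2=1$.

\medskip\noindent\emph{Case 1: The LMIs are feasible.} Take $\alpha=-2$,
$\beta_1=1$, $\alpha_1=\alpha_2=\alpha_3=0$, $\alpha_4=\alpha_5=\alpha_6=-1$ and
all $\lambda_i=1/4$. Then
\[
\mathbb A_1=\begin{pmatrix}-3&1\\1&-1\end{pmatrix},\quad
\mathbb A_{2,3}=\begin{pmatrix}-2&\frac12\\\frac12&-1\end{pmatrix},\quad
\mathbb B_1=\begin{pmatrix}\frac{21}4&-2\\-2&3\end{pmatrix},\quad
\mathbb B_{2,3}=\begin{pmatrix}\frac{17}8&-1\\-1&1\end{pmatrix}.
\]
Both LMIs hold, as do (C2) and (C3). Theorem~\ref{false} therefore contradicts
\cite[Theorem~4]{RD}, even after the corrections.

\medskip\noindent\emph{Case 2: (C1) cannot be omitted.} In Case~1 take
$\psi_0=1-x+\sigma$ with $0<\sigma\le1$, and set $\overline\psi_0=2$,
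$\overline\psi_{x0}=1$, $\underline\psi_{10}=\overline\psi_{10}=\sigma$. Without
the squares, (P1) implies $|r(t)|^2\le\sigma^2+3\sigma/2$. Letting $\sigma\to0$
and using linearity, the unforced residual from $1-x$ would vanish identically.
This contradicts \eqref{laplace} at $s=0$.

\medskip
For the next two cases, let $\delta=0$ and $\eta\equiv1$, so that
$\|\eta\|_\cH^2=2$. By \eqref{duhamel} and Lemma~\ref{transfer}, applied to the
constant profile,
\[
r(t)\to G_*:=\frac{\sinh\sqrt{-\alpha}}{\sqrt{-\alpha}\,\Delta(0)}>0 .
\]
Hence (P2) requires $2K_5\ge G_*^2$. Switching $\eta$ off at time $N$ and
letting $N\to\infty$ shows that (P3) requires $2\beta_1^2\ge G_*^2$.

\medskip\noindent\emph{Case 3: (C2) cannot be omitted.} Modify Case~1 by taking
$\alpha<-18$ and $\alpha_2=\alpha_3=\alpha_5=\alpha_6=1$. The blocks
$\mathbb A_1,\mathbb B_1$ are unchanged. The others are diagonal, and since
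$m_2,m_3<0$ they have the required signs for small $\lambda_5,\lambda_6$. As
$\alpha\to-\infty$ we have $K_5=O(\alpha^2)$ and $\beta_1=1$, while $G_*$
outgrows every power of $|\alpha|$. Both (P2) and (P3) fail.

\medskip\noindent\emph{Case 4: (C3) cannot be omitted.} Modify Case~1 by taking
$\alpha_1=\alpha_2=\alpha_3=-1$. Then
\[
\mathbb A_1=\begin{pmatrix}-\frac{13}4&2\\2&-4-\beta_1^2\end{pmatrix},\qquad
\mathbb A_{2,3}=\begin{pmatrix}-\frac{17}8&1\\1&-2-\beta_1^2\end{pmatrix}
\]
are negative definite for every $\beta_1$. Yet (P3) fails when
$2\beta_1^2<G_*^2$.

\medskip\noindent\emph{Case 5: The battery model of \cite{RD}.} Here $\alpha=0$
and $D_a\equiv K\ne0$, so $k=c>0$ and $\kappa=1$. Theorem~\ref{main} gives the
robustness level $1/(\sqrt2\,c)$. The numerator of $G$ is
$K\sinh\sqrt s/\sqrt s$, which vanishes only at $s=-n^2\pi^2$, $n\ge1$. For
$c\ge1$, Theorem~\ref{band} therefore gives (P4) on every $\mathcal S_\omega$,
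with $\beta_2>0$ depending on $\omega$.

\section{CONCLUSION}

Under (C1)--(C3), the stability and robustness claims of \cite[Theorem~4]{RD}
follow from one integration by parts in the backstepping transformation and one
completed square. The sensitivity claim is false for every observer tuning. It
can be recovered at bounded bandwidth when the transfer function has no zero in
the band. By Lemma~\ref{transfer}, this last condition depends on the plant and
the attack profile, and not on the parameter $c$.

\begin{thebibliography}{99}
\bibitem{RD} T.~Roy and S.~Dey, Security of distributed parameter cyber-physical
systems: Cyber-attack detection in linear parabolic PDEs, arXiv:2107.14159,
2021.
\bibitem{RD2} T.~Roy and S.~Dey, Actuator anomaly detection in linear parabolic
distributed parameter cyber-physical systems, \emph{IEEE Trans. Control Syst.
Technol.}, 2023.
\bibitem{PDB} F.~Pasqualetti, F.~D\"orfler and F.~Bullo, Attack detection and
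identification in cyber-physical systems, \emph{IEEE Trans. Automat. Control} 58
(2013), 2715--2729.
\bibitem{LWY} J.~Liu, J.~L.~Wang and G.-H.~Yang, An LMI approach to minimum
sensitivity analysis with application to fault detection, \emph{Automatica} 41
(2005), 1995--2004.
\bibitem{SK} A.~Smyshlyaev and M.~Krstic, Backstepping observers for a class of
parabolic PDEs, \emph{Systems Control Lett.} 54 (2005), 613--625.
\bibitem{DPM} S.~Dey, H.~E.~Perez and S.~J.~Moura, Robust fault detection of a
class of uncertain linear parabolic PDEs, \emph{Automatica} 107 (2019).
\bibitem{Mir} A.~Mironchenko, Input-to-state stability of distributed parameter
systems, arXiv:2302.00535, 2023.
\bibitem{KT} V.~V.~Kravchenko and S.~M.~Torba, Transmutations and spectral
parameter power series in eigenvalue problems, arXiv:1203.4225, 2012.
\bibitem{KS} V.~V.~Katrakhov and S.~M.~Sitnik, Transmutation method and
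boundary-value problems for singular elliptic equations, arXiv:2210.02246, 2022.
\bibitem{Bie} A.~Bielecki, Une remarque sur la m\'ethode de
Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations
diff\'erentielles ordinaires, \emph{Bull. Acad. Polon. Sci. Cl. III} 4 (1956),
261--264.
\bibitem{Bre} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes
de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\end{thebibliography}

\end{document}
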